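# Worst-Case Subdivision Families for the Traveling Salesman Problem Are Fractional Negligible

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrality gap $\alpha$ of the subtour elimination relaxation of the metric Traveling Salesman Problem is conjectured to be $4/3$. The classical lower bounds come from *subdivision families*, obtained by inserting more and more nodes into the edges of value 1 of a fixed vertex of the subtour polytope. Barta, Mastrolilli, Vercesi, and Villa call such a vertex *fractional negligible* if the limit gap of its family can be reached with zero cost on the fractional edges, and they ask whether worst-case vertices must have this property. We prove the asymptotic form of this statement, with no assumption on $\alpha$. If the gaps of a subdivision family converge to $\alpha$, then every worst-case limit cost is a non-negative combination of cuts formed by three edges of value 1. Consequently, the $4/3$-conjecture holds if and only if $\alpha$ is the limit gap of a single subdivision family. The proof substitutes copies of a hypothetical worst case into the Petersen graph, and it also limits the speed at which $\alpha$ can be approached. A half-integral vertex on $n$ nodes has gap at most $\alpha-2/(105n)$, and every fixed subdivision family stays at least $(2/3-o(1))/n$ below $\alpha$. If the conjecture holds, the order $1/n$ is best possible in both bounds. The conjecture itself remains open.

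**Keywords:** Traveling Salesman Problem, Integrality Gap, Fractional Negligibility, Iterated Rounding

## 1 Introduction

Consider the complete graph $K_n=(V_n,E_n)$ with a non-negative cost vector $c$ satisfying the triangle inequalities. The metric *Traveling Salesman Problem* (TSP) asks for a cheapest Hamiltonian tour, whose cost we denote by $\mathrm{TSP}(c)$. Its standard relaxation, due to Dantzig, Fulkerson, and Johnson [1], is the *Subtour Elimination Problem* (SEP):

$$
\begin{aligned}
\text{minimize}\quad & cx\\
\text{subject to}\quad & x(\delta(v))=2 && \forall v\in V_n,\\
& x(\delta(S))\ge 2 && \forall\, \emptyset\ne S\subsetneq V_n,\\
& 0\le x_e\le 1 && \forall e\in E_n.
\end{aligned}
$$

Here $\delta(S)$ is the set of edges leaving $S$, and $x(A):=\sum_{e\in A}x_e$. We write $P^n_{\mathrm{SEP}}$ for the feasible region and $\mathrm{SEP}(c)$ for the optimal value. The *integrality gap* of a vertex $x$ of $P^n_{\mathrm{SEP}}$, of the instances on $n$ nodes, and of the relaxation are, respectively,

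$$
\mathrm{Gap}^+(x):=\max_{c\text{ metric}}\frac{\mathrm{TSP}(c)}{cx},\qquad
\alpha_n:=\max_{x\text{ vertex of }P^n_{\mathrm{SEP}}}\mathrm{Gap}^+(x),\qquad
\alpha:=\sup_n\alpha_n .
$$

It is known that $4/3\le\alpha\le 3/2$. The upper bound is due to Wolsey [2], and Karlin, Klein, and Oveis Gharan [3] showed that it is strict. The *$4/3$-conjecture* (see [4]) asserts that $\alpha=4/3$. The conjectured bound has been verified for small $n$ [5, 6], for vertices with few non-zero components [7], and for several classes of half-integral points [8–10].

The classical lower bounds fix one vertex and repeatedly subdivide its edges of value 1. Examples are the envelope instances [5] and the tetrahedron instances [11]. Barta, Mastrolilli, Vercesi, and Villa [12] study all such *subdivision families* through their Asymptotic Framework, which expresses the limit gap of a family as a finite optimization problem. They call a vertex *fractional negligible* if this limit can be reached with zero cost on the fractional edges, and prove that the limit is then at most $4/3$. They leave two directions open. The first, their Question 1, asks whether the vertices attaining $\alpha_n$ are necessarily fractional negligible. The second asks how quickly the gap can converge as $n$ grows.

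### Our contribution

We derive the structure of a worst case from the sole fact that no other instance is worse. The results below do not depend on the value of $\alpha$, except where this is stated.

**Classification of worst-case subdivision families.** We prove that every subdivision family whose gaps converge to $\alpha$ is fractional negligible. This answers the asymptotic form of Question 1 of [12]. Moreover, *every* limit cost attaining $\alpha$ on such a family is a non-negative combination of cuts formed by three edges of value 1 (Theorem 4.4).

**An equivalent form of the conjecture.** It follows that the $4/3$-conjecture holds if and only if some subdivision family attains $\alpha$ in the limit (Theorem 4.5). The latter statement does not mention the number $4/3$.

**Rates of convergence.** A half-integral vertex of $P^n_{\mathrm{SEP}}$ has gap at most $\alpha-2/(105n)$. The members of any fixed subdivision family have gap at most $\alpha-(2/3-o(1))/n$. If the conjecture holds, the envelope instances therefore converge at the optimal order in both classes. For unrestricted vertices we obtain only $\alpha-\alpha_n\ge n^{-O(\log n)}$ (Theorem 5.1).

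We do not prove the conjecture, nor do we settle Question 1 for all maximizers and all $n$. We answer it positively for maximizers with a bounded number of fractional edges when $n$ is large. Assuming the conjecture, we also answer it for half-integral maximizers with at most $n/1200$ fractional edges (Theorem 5.3).

Several ingredients have precedents. Joining copies of an instance to amplify its gap was used for the TSP with distances one and two [13]. Related substitutions give lower bounds for tours in cubic graphs [14, 15]. We also rely on Jain's half-edge theorem and iterated rounding [16]. The new step is an inequality bounding the cost of any edge of value at least $1/2$ by the distance of the instance from the worst case (Theorem 3.5).

### Outline

Section 2 collects the known results that we use. Section 3 develops the substitution method and proves the edge inequality. Section 4 classifies the worst-case subdivision families. Section 5 treats rates of convergence and maximizers for a given $n$, and Section 6 concludes.

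## 2 Background material

As in [12], graphs have *nodes*, while a *vertex* is an extreme point of $P^n_{\mathrm{SEP}}$. Graphs may have parallel edges. A *walk* on a graph $G=(V,E)$ is a closed walk visiting every node. We identify it with its vector of multiplicities $w\in\mathbb Z_{\ge0}^E$, which has even degree at every node and a connected spanning support. Ratios are taken only over costs with a positive denominator.

### 2.1 Preliminaries on the Asymptotic Framework

An edge $e$ is a *1-edge* of a vertex $x$ if $x_e=1$, and it is *fractional* if $0<x_e<1$. A vertex is *fractional* if it has a fractional edge. The maximal paths of 1-edges of a fractional vertex are its *1-paths*.

**Definition 2.1** (Skeleton and subdivision family, following [12]) Let $x$ be a fractional vertex. Let $x_k$ be obtained from $x$ by giving every 1-path exactly $k$ internal nodes. The *subdivision family* of $x$ is $\mathcal F(x):=\{x_0,x_1,\dots\}$. The *skeleton* of $x$ is $\hat x:=x_0$, which we identify with its weighted support graph. Contracting the fractional edges of $\hat x$ gives a multigraph $\tilde x$.

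Every $x_k$ is again a vertex [5]. For a cost $\hat c\ge 0$ on the edges of $\hat x$, let $\mathrm{TSP}_{\mathcal P}(\hat c)$ be the minimum cost of a walk on $\hat x$ that uses every 1-edge. Define

$$
\widehat{\mathrm{Gap}}(\hat x):=\max_{\hat c\ge0}\frac{\mathrm{TSP}_{\mathcal P}(\hat c)}{\hat c\hat x},
$$

and let $\widehat{\mathrm{Gap}}_0(\hat x)$ be the same maximum over the costs that vanish on the fractional edges.

**Theorem 2.2** (Restated from [12]) *Let $x$ be a fractional vertex.*

1. *The values $\mathrm{Gap}^+(x_k)$ converge to $\widehat{\mathrm{Gap}}(\hat x)$, and $\mathrm{Gap}^+(x)\le\widehat{\mathrm{Gap}}(\hat x)\le\alpha$.*
2. *The vertex $x$ is fractional negligible if and only if $\widehat{\mathrm{Gap}}_0(\hat x)=\widehat{\mathrm{Gap}}(\hat x)$.*
3. *If $\hat c$ vanishes on the fractional edges, then $\mathrm{TSP}_{\mathcal P}(\hat c)$ is the minimum cost of a walk on $\tilde x$ that uses every edge.*

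The reader may take item 2 as the definition of fractional negligibility.

*Remark 2.3* A metric cost $c$ induces a cost $\hat c$ on $\hat x$ by summing along each 1-path. Then $\hat c\hat x=cx$ and $\mathrm{TSP}(c)\le\mathrm{TSP}_{\mathcal P}(\hat c)$.

*Remark 2.4* Every node of $\hat x$ meets at least three edges, at least two of which are fractional. Hence $\hat x$ has at most $m$ nodes if $x$ has $m$ fractional edges. It has at most $2k$ nodes if $x\in P^n_{\mathrm{SEP}}$ has $n+k$ non-zero components. A bound on either $m$ or $k$ thus leaves finitely many skeletons.

The sequence $\alpha_n$ is non-decreasing and equals 1 for $n\le5$. The envelope instances, whose skeleton consists of two triangles of $1/2$-edges joined by three 1-edges, give [5]

$$
\alpha_n\ge\frac43-\frac{2}{n+3}\qquad\text{for every multiple } n\ge 6\text{ of }3. \tag{1}
$$

### 2.2 Preliminaries on cut relaxations

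**Theorem 2.5** (Restated from [17, 18]) *Let $G$ be a graph on at least three nodes with costs $c\ge0$, and let $x\ge0$ satisfy $x(\delta(S))\ge2$ for all non-empty proper node sets $S$. Then the SEP value of the shortest-path metric of $(G,c)$ is at most $cx$. Moreover, deleting nodes from a metric instance does not increase its SEP value.*

In particular, $G$ has a walk of cost at most $\alpha\,cx$. This conclusion is also immediate for graphs on two nodes.

**Theorem 2.6** (Restated from [16]) *Let $G=(V,E)$ be a graph and let $R\subseteq E$. Every non-zero extreme point of*

$$
Q(G,R):=\bigl\{z\in[0,1]^{E\setminus R}\ :\ z(\delta(S)\setminus R)\ge 2-|\delta(S)\cap R|\quad\forall\,\emptyset\ne S\subsetneq V\bigr\}
$$

*has a coordinate of value at least $1/2$.*

**Theorem 2.7** (Restated from [19]) *In a connected multigraph $(V,E)$ with costs $c\ge0$, the minimum cost of a walk that uses every edge is*

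$$
c(E)+\min\bigl\{cy\ :\ y\ge0,\ \ y(\delta(S))\ge1\text{ whenever }|\delta(S)|\text{ is odd}\bigr\}.
$$

Finally, a vertex of $P^n_{\mathrm{SEP}}$ has fewer than $2n$ non-zero components [20].

## 3 The Substitution Method

We begin with the idea. Suppose that an instance attains the ratio $\alpha$ and has an edge $e$ of positive cost and value $t$ that walks are free to avoid. Delete $e$ and join many copies of what remains in series.

- For walks, this chain behaves like an edge that must be traversed once or twice.
- For the relaxation, it contributes at least $2-t$ to every cut separating its ends.

We can therefore substitute such chains for the compulsory edges of any other instance, which we call the *host*. The resulting instance cannot have a ratio above $\alpha$. For $t>1/2$, a host with three parallel edges already gives a contradiction. That host gives no information when $t=1/2$ and $\alpha=4/3$, and $1/2$ is all that Theorem 2.6 guarantees. A host built on the Petersen graph resolves this case.

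Table 1 shows how the main results depend on one another.

| Reference | Result | Main ingredients |
|---|---|---|
| Lemma 3.3 | substitution inequality | chains of copies |
| Theorem 3.5 | edge inequality | Lemma 3.3 with two hosts |
| Lemma 4.1 | bound on the total fractional cost | Theorems 3.5 and 2.6 |
| Theorem 4.4 | classification of worst-case limit costs | Lemma 4.1 and Theorem 2.7 |
| Theorem 5.1 | rates of convergence | Theorem 3.5 and Lemma 4.1 |

**Table 1** Dependencies among the main results.

### 3.1 Formalization

**Definition 3.1** (Rural instance, deficit) A *rural instance* $I=(G,R,c)$ consists of a connected loopless graph $G=(V,E)$ with $|V|\ge2$, a set $R\subseteq E$ of *required* edges, and costs $c\ge0$. The remaining edges are *optional*. A *walk of $I$* is a walk on $G$ that uses every required edge, and $\mathrm{OPT}(I)$ is the minimum cost of such a walk.

A vector $x\in[0,1]^E$ is *feasible* for $I$ if $x_e=1$ on $R$ and $x(\delta(S))\ge2$ for all $\emptyset\ne S\subsetneq V$. Its *deficit* is

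$$
\Delta(I,x):=\alpha\,cx-\mathrm{OPT}(I).
$$

We use two special cases. First, a skeleton $\hat x$ with a cost $\hat c$ is a rural instance whose required edges are the 1-edges. Its optimum is $\mathrm{TSP}_{\mathcal P}(\hat c)$. Second, the support graph of a vertex $x$ with a metric cost $c$ is a rural instance with $R=\emptyset$. Its optimum is at least $\mathrm{TSP}(c)$.

The next lemma is essentially known [12, 21]. We include a proof of the form that we need.

**Lemma 3.2** *If $x$ is feasible for $I$, then $\Delta(I,x)\ge0$.*

*Proof* Replace each required edge $r$ by a path of $k$ edges, each of cost $c_r/k$ and value 1. A cut that separates two original nodes still has value at least 2. Any other cut contains two edges of one of the new paths. By Theorem 2.5, the new graph has a walk of cost at most $\alpha\,cx$.

Along each new path, the multiplicities of this walk have the same parity, and at most one of them is zero. Give $r$ multiplicity 1 if they are odd and 2 if they are even. This yields a walk of $I$ of cost at most $\alpha\,cx+2c(R)/k$. Let $k\to\infty$. $\square$

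The following lemma is the core of the method.

**Lemma 3.3** (Substitution) *Let $x$ be feasible for $I=(G,R,c)$. Let $e$ be an optional edge with $c_e>0$, and put $t:=x_e$. Let $I'=(G',R',c')$ be a rural instance on $G'=(V',E')$, and let $z\in[0,1]^{E'\setminus R'}$ satisfy*

$$
z(\delta(S)\setminus R')+(2-t)\,|\delta(S)\cap R'|\ge2\qquad\forall\,\emptyset\ne S\subsetneq V'. \tag{2}
$$

*Then*

$$
\mathrm{OPT}(I')\le\Bigl(2-\alpha t+\frac{\Delta(I,x)}{c_e}\Bigr)\,c'(R')+\alpha\sum_{f\in E'\setminus R'}c'_fz_f. \tag{3}
$$

*Proof* Write $e=uv$, $h:=c_e$, and $T:=\mathrm{OPT}(I)$. Let $H:=G-e$, and call $u$ and $v$ the *terminals* of $H$. A cut of $H$ has $x$-value at least $2-t\ge1$ if it separates the terminals, and at least 2 otherwise.

*Construction.* Fix a positive integer $N$. Replace every required edge $r=ab$ of $G'$ by a *chain* of $N$ copies of $H$. The terminal $v$ of each copy is identified with the terminal $u$ of the next, the first terminal with $a$, and the last with $b$. In these copies, multiply the costs $c$ by $c'_r/(Nh)$. The optional edges of $G'$ keep their costs.

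Let $I_N$ be the resulting rural instance, in which the copies of the edges of $R$ are required. Let $x^N$ agree with $x$ on every copy and with $z$ on $E'\setminus R'$. Its cost is

$$
L:=\frac{cx-th}{h}\,c'(R')+\sum_{f\in E'\setminus R'}c'_fz_f. \tag{4}
$$

*Feasibility.* Let $S$ be a non-empty proper set of nodes of $I_N$. If $S$ splits the nodes of some copy without separating its terminals, that copy alone contributes at least 2 to the cut. Assume that this happens for no copy.

Suppose that $S$ separates two nodes of $V'$. For each required edge of $G'$ leaving $S\cap V'$, the corresponding chain contains a copy whose terminals are separated. Hence $x^N(\delta(S))\ge2$ by (2).

Otherwise we may assume $S\cap V'=\emptyset$. Then $S$ contains a node of some copy and, by our assumption, also a terminal of that copy. Both ends of its chain lie outside $S$, so at least two copies have their terminals separated. Each contributes at least 1.

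Thus $x^N$ is feasible, and Lemma 3.2 gives $\mathrm{OPT}(I_N)\le\alpha L$.

*Walks.* Let $w$ be an optimal walk of $I_N$. Fix $r\in R'$, and let $w_1,\dots,w_N$ be the restrictions of $w$ to the copies in its chain, viewed as vectors on $H$. All non-terminal nodes have even degree in $w_i$, so the degrees of the two terminals have the same parity. Consecutive copies share a terminal that meets no other edges. This parity is therefore the same throughout the chain, and we call the chain *odd* or *even* accordingly. Since $w$ is connected and spanning, every component of $w_i$ on the nodes of $H$ contains a terminal.

If the chain is odd, the two terminals are the only nodes of odd degree in $w_i$, so they lie in the same component. Adding one copy of $e$ to $w_i$ gives a walk of $I$. Hence $cw_i\ge T-h$ for every $i$.

If the chain is even, each connected $w_i$ is itself a walk of $I$ and satisfies $cw_i\ge T$. At most one $w_i$ is disconnected, because two such copies would cut off the terminals between them from $V'$.

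Set $w'_r:=1$ for an odd chain and $w'_r:=2$ for an even chain. In both cases, the scaled cost of $w$ on the chain is at least

$$
c'_r\Bigl(w'_r+\frac Th-2-\frac{T}{Nh}\Bigr).
$$

Complete $w'$ by setting $w'_f:=w_f$ on $E'\setminus R'$. The degree parities on $V'$ are those of $w$. Every chain has been replaced by an edge of positive multiplicity, so connectivity is preserved. Thus $w'$ is a walk of $I'$, and

$$
\alpha L\ \ge\ \mathrm{OPT}(I_N)\ \ge\ \mathrm{OPT}(I')+\Bigl(\frac Th-2-\frac T{Nh}\Bigr)c'(R').
$$

Substituting (4) and letting $N\to\infty$ gives (3). $\square$

### 3.2 Two hosts

The *theta host* consists of two nodes joined by three required edges of cost 1. Its optimum is 4, and it satisfies (2) for every $t\le1$.

The *Petersen host* has nodes $a_i,b_i,p_i$ for $i\in\mathbb Z_5$, and the edges listed in Table 2. It is the Petersen graph with each of its five *spokes* $a_ib_i$ subdivided by a node $p_i$.

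| Edges | Status | Cost of each edge |
|---|---|---|
| $a_ia_{i+1}$ (outer rim) | required | 2 |
| $b_ib_{i+2}$ (inner rim) | required | 2 |
| $a_ip_i$ | required | 3 |
| $p_ib_i$ | optional | 2 |

**Table 2** The Petersen host. The required edges cost 35 in total, and the optional edges cost 10.

**Claim 3.4** *The Petersen host has optimum at least $54$. For $2/5\le t\le1$, the vector $z$ with all entries equal to $t$ satisfies (2).*

*Proof* The host is 2-edge-connected. For a cut with at least two required edges, the left side of (2) is at least $2(2-t)\ge2$. A cut with exactly one required edge also has an optional edge, which gives at least $(2-t)+t=2$. The required edges form two components, so the only remaining cut consists of the five optional edges. It gives $5t\ge2$.

Now consider a walk. The two edges of a spoke have multiplicities of equal parity. Let $s$ be the number of spokes, and $q$ the number of rim edges, with odd multiplicity. These spokes and rim edges form node-disjoint cycles of the Petersen graph. In particular, $q+s\le10$ and $s$ is even.

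An odd rim edge costs at least 2, and an even one at least 4. An odd spoke costs at least 5, and an even one at least 6. The walk therefore costs at least

$$
(40-2q)+(30-s)=70-2q-s.
$$

There are three cases.

- If $s=4$, then $q\le6$, and the cost is at least 54.
- If $s=2$, the odd edges of each rim form a path between the ends of the two odd spokes. Such a path has at most four edges if these ends are adjacent, and at most three otherwise. Any two indices are adjacent on exactly one of the rims. Hence $q\le7$, and the cost is at least 54.
- If $s=0$, connectivity forces some optional edge to be used at least twice. This adds at least 4 to the estimate, so the cost is at least $70-20+4=54$. $\square$

**Theorem 3.5** (Edge inequality) *Let $x$ be feasible for a rural instance $I=(G,R,c)$, and let $e$ be an optional edge. Then*

$$
\Delta(I,x)\ \ge\ c_e\cdot\max\Bigl\{\alpha x_e-\frac23,\ \ \frac{25\,\alpha x_e-16}{35}\Bigr\}.
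$$

*In particular, $\Delta(I,x)\ge\frac{2}{105}\,c_e$ if $x_e\ge\frac12$, and $\Delta(I,x)\ge\frac23\,c_e$ if $x_e=1$.*

*Proof* By Lemma 3.2 we may assume $c_e>0$. Put $t:=x_e$ and $d:=\Delta(I,x)/c_e$. For the theta host, (3) reads $4\le3(2-\alpha t+d)$, which is the first bound. If $t\ge2/5$, the Petersen host gives

$$
54\le35\,(2-\alpha t+d)+10\,\alpha t,
$$

which is the second. If $t<2/5$, the second bound is negative because $\alpha\le3/2$, so it follows from Lemma 3.2. The two special cases use $\alpha\ge4/3$. $\square$

## 4 Fractional negligibility of worst-case families

Theorem 3.5 says nothing about edges of small value. We reach them by iterated rounding. For a feasible vector $x$, let

$$
\varphi(I,x):=\sum_{e\notin R}c_ex_e
$$

be its cost on the optional edges. For a skeleton, this is the cost carried by the fractional edges.

**Lemma 4.1** *If $I$ has $m$ optional edges and $x$ is feasible for $I$, then*

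$$
\varphi(I,x)\le100^m\,\Delta(I,x).
$$

*Proof* We use induction on $m$. For $m=0$ the claim is Lemma 3.2, so let $m\ge1$.

The restriction of $x$ to the optional edges lies in $Q(G,R)$. Let $z$ be an extreme point of $Q(G,R)$ of minimum cost, and extend it by ones on $R$ to a feasible vector $y$. Put $D:=\Delta(I,y)\ge0$. By the choice of $z$,

$$
0\le\varphi(I,x)-\varphi(I,y)=\frac{\Delta(I,x)-D}{\alpha}\le\Delta(I,x)-D.
$$

It therefore suffices to show that $\varphi(I,y)\le100^mD$. This is clear if $z=0$.

Otherwise, Theorem 2.6 provides an optional edge $e$ with $y_e\ge1/2$, and Theorem 3.5 gives $c_e\le53D$. Let $I^+$ be obtained from $I$ by making $e$ required, and let $y^+$ be obtained from $y$ by raising $y_e$ to 1. The vector $y^+$ is feasible for $I^+$, and $\mathrm{OPT}(I^+)\ge\mathrm{OPT}(I)$. Using $\alpha\le3/2$, we get

$$
\Delta(I^+,y^+)\le D+\frac{\alpha c_e}{2}\le41D.
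$$

The induction hypothesis now yields

$$
\varphi(I,y)\le c_e+\varphi(I^+,y^+)\le53D+41\cdot100^{m-1}D\le100^mD. \qquad\square
$$

It remains to understand the costs that vanish on the fractional edges.

**Definition 4.2** (Unit 3-cut) A *unit 3-cut* of a skeleton $\hat x$ is a cut of its support graph that consists of exactly three edges, all of them 1-edges.

The bound $4/3$ in the next lemma is proved in [12]. We need its equality case as well.

**Lemma 4.3** *Let $\hat c\ge0$ vanish on the fractional edges of $\hat x$. Then $\mathrm{TSP}_{\mathcal P}(\hat c)\le\frac43\,\hat c\hat x$, with equality if and only if $\hat c$ is a non-negative combination of incidence vectors of unit 3-cuts. If $\hat x$ has no unit 3-cut, then $\widehat{\mathrm{Gap}}_0(\hat x)\le\frac65$.*

*Proof* By Theorems 2.2 and 2.7, the difference $\mathrm{TSP}_{\mathcal P}(\hat c)-\hat c\hat x$ is the value of the linear program

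$$
\min\bigl\{\hat cy\ :\ y\ge0,\ \ y(C)\ge1\text{ for every cut }C\text{ of }\tilde x\text{ with }|C|\text{ odd}\bigr\},
$$

whose variables are indexed by the edges of $\tilde x$. The cuts of $\tilde x$ are exactly the cuts of $\hat x$ that contain only 1-edges. Each has at least two edges, so each odd one has at least three. The constant vector $1/3$ is therefore feasible. If there is no unit 3-cut, the constant vector $1/5$ is feasible too. This proves both upper bounds.

Suppose that equality holds in the first bound. Then the constant vector $1/3$ is optimal. Let $(\lambda_C)$ be an optimal dual solution. Since all primal variables are positive, complementary slackness gives $\hat c_e=\sum_{C\ni e}\lambda_C$ for every edge $e$ of $\tilde x$. It also gives $\lambda_C=0$ unless $|C|=3$. Hence $\hat c$ has the stated form.

Conversely, a walk that uses every 1-edge crosses a unit 3-cut at least three times, and so at least four times by parity. The cut has $\hat x$-value 3. Summing over the cuts in the combination gives $\mathrm{TSP}_{\mathcal P}(\hat c)\ge\frac43\,\hat c\hat x$. $\square$

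We can now prove the main result.

**Theorem 4.4** *Let $x$ be a fractional vertex, and let $\hat c\ge0$ be a non-zero cost on $\hat x$. The following conditions are equivalent:*

1. *$\mathrm{TSP}_{\mathcal P}(\hat c)=\alpha\,\hat c\hat x$;*
2. *$\alpha=4/3$, and $\hat c$ is a non-negative combination of incidence vectors of unit 3-cuts.*

*In particular, if the gaps of the family $\mathcal F(x)$ converge to $\alpha$, then $x$ is fractional negligible and $\hat x$ has a unit 3-cut.*

*Proof* Assume condition 1. The rural instance defined by $\hat x$ and $\hat c$ has deficit zero. By Lemma 4.1, its fractional edges carry no cost. Each of them has positive value, so $\hat c$ vanishes on all of them. Lemma 4.3 then gives $\alpha\le4/3$. Hence $\alpha=4/3$, and the equality case of the same lemma gives condition 2. The reverse implication also follows from Lemma 4.3.

If the gaps of $\mathcal F(x)$ converge to $\alpha$, then $\widehat{\mathrm{Gap}}(\hat x)=\alpha$ by Theorem 2.2. A cost attaining this maximum satisfies condition 1, and hence condition 2. Thus $\hat x$ has a unit 3-cut and $\widehat{\mathrm{Gap}}_0(\hat x)=\widehat{\mathrm{Gap}}(\hat x)$. $\square$

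**Theorem 4.5** *The following statements are equivalent:*

1. *the $4/3$-conjecture holds;*
2. *the gaps of some subdivision family converge to $\alpha$;*
3. *for some fixed $k$, the supremum of $\mathrm{Gap}^+(x)$ over all $n$ and all vertices $x$ of $P^n_{\mathrm{SEP}}$ with at most $n+k$ non-zero components equals $\alpha$.*

*Proof* Statement 1 implies statement 2 through the envelope instances, and the converse is Theorem 4.4. Subdivision preserves the difference between the numbers of edges and nodes, so statement 2 implies statement 3.

Finally, the fractional vertices in statement 3 have finitely many skeletons by Remark 2.4, and integral vertices have gap 1. Since $\mathrm{Gap}^+(x)\le\widehat{\mathrm{Gap}}(\hat x)\le\alpha$, one of these skeletons satisfies $\widehat{\mathrm{Gap}}(\hat x)=\alpha$. This is statement 2. $\square$

*Remark 4.6* These results lower the bar for a computational refutation of the conjecture, since a tie can suffice. By Theorem 4.4, a single skeleton with $\widehat{\mathrm{Gap}}(\hat x)\ge4/3$ and no unit 3-cut would prove $\alpha>4/3$. By Theorem 3.5, so would a vertex $x$, a metric $c$, and a 1-edge $e$ with $\mathrm{TSP}(c)>\frac43\,cx-\frac23\,c_e$.

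It is essential in Theorem 4.4 that the skeleton is fixed. The donut instances of Boyd and Sebő [22] approach $4/3$ with about one third of their cost on fractional edges, but their number of fractional edges tends to infinity.

## 5 Rates of convergence

The edge inequality is quantitative and applies to instances of any size. We first use it to bound the speed at which $\alpha$ can be approached, and then return to the vertices attaining $\alpha_n$.

### 5.1 Distance from the worst case

**Theorem 5.1** *Let $x$ be a vertex of $P^n_{\mathrm{SEP}}$.*

1. *If $x$ is half-integral, then $\mathrm{Gap}^+(x)\le\alpha-\dfrac{2}{105\,n}$.*
2. *If $x$ has $m\ge1$ fractional edges, then $\mathrm{Gap}^+(x)\le\alpha-\dfrac{2}{3n+2\cdot100^m}$.*
3. *In every case, $\mathrm{Gap}^+(x)\le\alpha-n^{-C\log n}$ for an absolute constant $C$.*

*Proof* Put $D:=\alpha-\mathrm{Gap}^+(x)$, and choose a metric $c$ with $cx=1$ and $\mathrm{TSP}(c)=\alpha-D$. On the support graph of $x$ with no required edges, the deficit of $x$ is at most $D$. Theorem 3.5 applies to every edge of this graph.

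*Item 1.* Every support edge costs at most $\frac{105}{2}D$. The entries of $x$ sum to $n$, so $1=cx\le\frac{105}{2}\,nD$.

*Item 2.* There are at most $n$ edges of value 1, and each costs at most $\frac32D$. By Remark 2.3, the cost induced on the skeleton has deficit at most $D$. Lemma 4.1 then bounds the contribution of the fractional edges to $cx$ by $100^mD$. Hence $1\le(\frac32n+100^m)D$.

*Item 3.* We may assume that $n\ge6$ and that $x$ attains $\alpha_n$. Let $B$ be the set of edges with $x_e\ge49/100$. By Theorem 3.5, each of them costs at most $105D$. The support has fewer than $2n$ edges, so $n\le|B|+\frac{49}{100}\cdot2n$, which gives $|B|\ge n/50$. Every node meets at most four edges of $B$. A greedy choice therefore yields a matching $M\subseteq B$ with $|M|\ge|B|/7\ge n/350$.

Delete one end of each edge of $M$, leaving $n'=n-|M|\ge3$ nodes. By Theorem 2.5, the remaining instance has SEP value at most 1, so it has a tour of cost at most $\alpha_{n'}$. Adding the edges of $M$ twice and shortcutting gives

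$$
\alpha-D=\mathrm{TSP}(c)\le\alpha_{n'}+2c(M)\le\alpha_{n'}+105\,nD.
$$

Thus $\alpha-\alpha_n\ge(\alpha-\alpha_{n'})/(106n)$ for some $3\le n'\le\frac{349}{350}n$. After $O(\log n)$ such steps at most five nodes remain, and then $\alpha-\alpha_{n'}\ge1/3$. $\square$

Suppose that the conjecture holds. By item 1 and (1), the largest gap of a half-integral vertex on $n$ nodes is then $4/3-\Theta(1/n)$. By item 2, no fixed subdivision family improves on the error term $2/(n+3)$ of the envelope instances by more than an asymptotic factor of 3.

### 5.2 Vertices with maximum integrality gap

For half-integral vertices, the exponential factor of Lemma 4.1 can be replaced by a linear one.

**Lemma 5.2** *If $x$ is a half-integral vertex with $m\ge1$ fractional edges, then*

$$
\alpha-\widehat{\mathrm{Gap}}(\hat x)\ \ge\ \frac{\alpha-\widehat{\mathrm{Gap}}_0(\hat x)}{80\,m}.
$$

*Proof* Let $\hat c$ attain $\widehat{\mathrm{Gap}}(\hat x)$, with $\hat c\hat x=1$. Its deficit is $D:=\alpha-\widehat{\mathrm{Gap}}(\hat x)$. Let $\varphi$ be the contribution of the fractional edges to $\hat c\hat x$. By Theorem 3.5, each of them costs at most $\frac{105}{2}D$, so $\varphi\le\frac{105}{4}\,mD$.

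Set the costs of the fractional edges to zero, and take an optimal walk for the resulting $\mathrm{TSP}_{\mathcal P}$ problem that uses every edge at most twice. The original costs of the fractional edges sum to $2\varphi$. Evaluating the walk under $\hat c$ and using $\widehat{\mathrm{Gap}}_0(\hat x)\ge1$, we obtain

$$
\alpha-D\le(1-\varphi)\,\widehat{\mathrm{Gap}}_0(\hat x)+4\varphi\le\widehat{\mathrm{Gap}}_0(\hat x)+3\varphi.
$$

Hence $\alpha-\widehat{\mathrm{Gap}}_0(\hat x)\le(1+\frac{315}{4}m)D\le80\,mD$. $\square$

If the conjecture holds, the order $1/m$ cannot be improved. The donut with $k$ squares has $m=4k$, an Eulerian multigraph $\tilde x$, and gap at least $4/3-O(1/k)$ [22].

**Theorem 5.3** *Call a vertex $x$ of $P^n_{\mathrm{SEP}}$ a maximizer if $\mathrm{Gap}^+(x)=\alpha_n$.*

1. *For every $m$ there is $n_0$ such that, for $n\ge n_0$, every maximizer with at most $m$ fractional edges is fractional negligible.*
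2. *If the $4/3$-conjecture holds, then for $n\ge6$ every half-integral maximizer with at most $n/1200$ fractional edges is fractional negligible.*

*Proof* For $n\ge6$ we have $\alpha_n>1$, so every maximizer is fractional.

*Item 1.* By Remark 2.4, there are finitely many skeletons with at most $m$ fractional edges. Choose $\gamma<\alpha$ such that each of them satisfies either $\widehat{\mathrm{Gap}}(\hat x)\le\gamma$ or $\widehat{\mathrm{Gap}}(\hat x)=\alpha$. For large $n$ we have $\alpha_n>\gamma$. A maximizer with at most $m$ fractional edges then has $\widehat{\mathrm{Gap}}(\hat x)\ge\alpha_n>\gamma$. Thus $\widehat{\mathrm{Gap}}(\hat x)=\alpha$, and Theorem 4.4 applies.

*Item 2.* Let $x$ be a half-integral maximizer with $m$ fractional edges. If $\hat x$ has a unit 3-cut, Lemma 4.3 gives $\widehat{\mathrm{Gap}}_0(\hat x)=4/3=\alpha$, so $x$ is fractional negligible. Otherwise $\widehat{\mathrm{Gap}}_0(\hat x)\le6/5$, and Lemma 5.2 gives

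$$
\alpha_n\le\widehat{\mathrm{Gap}}(\hat x)\le\frac43-\frac1{600\,m}.
$$

By (1) and monotonicity, $\alpha_n>4/3-2/n$. It follows that $m>n/1200$. $\square$

## 6 Conclusion

Fractional negligibility was introduced in [12] as a sufficient condition for the bound $4/3$. We have shown that it is necessary for a subdivision family to be a worst case, and that all worst-case limit costs of such a family are generated by unit 3-cuts. The $4/3$-conjecture is therefore a question of attainment: it fails exactly when every fixed skeleton is outperformed by another one.

The edge inequality gives no direct control over edges of small value. This causes the exponential factor in Lemma 4.1 and the weak bound in item 3 of Theorem 5.1, and it leads to the following question.

**Question 1** Is there a constant $\kappa>0$ such that $\Delta(I,x)\ge\kappa\,c_ex_e$ for every rural instance $I$, every feasible $x$, and every optional edge $e$?

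Since a vertex has fewer than $2n$ non-zero components, a positive answer would give $\alpha-\alpha_n=\Omega(1/n)$ without the assumption of half-integrality.
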